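# On the Distribution of the Optimal Level of Randomization in Random Energy Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For steepest descent with Bernoulli restarts we find the almost sure limit of the optimal level of randomization in a random energy landscape with a deep global well. The optimum either locks onto an explicit point of the liquid–solid transition or stays random inside the liquid regime. We obtain the exact asymptotics of the probability of locking and of the tail of the optimal time between restarts. The exponents are 3/8 and 3/16.

## 1. Introduction

Our question comes from a Monte Carlo experiment of Theodosopoulos [Th]. That paper studies an algorithm which takes a steepest descent step with probability $p$ and otherwise restarts, and it characterizes the value $p^*$ with the best convergence rate. On randomly generated landscapes it reports two regimes. In the *liquid* regime, raising $p$ lowers the variance of the rate and hardly moves its mean. In the *solid* regime the mean collapses. The paper conjectures, informally, that $p^*$ is tied to the values of $p$ which separate the two regimes.

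Each landscape has its own $p^*$, so in this ensemble $p^*$ is a random variable. We ask for its distribution.

Let $b$ be the depth of the global well, and let $c$ be the odds against restarting inside it. We show that as $b\to\infty$ almost every landscape falls into one of two classes. In the first, $b(1-p^*)$ converges to an explicit constant, which marks the transition between the regimes. In the second, $p^*$ converges to a random number $s_*<1$. For constants $C_1,C_2\in(0,\infty)$,
$$\mathbf P(\text{first class})\sim C_1(c\log c)^{-3/8}\quad(c\to\infty),\qquad \mathbf P(1-s_*<\delta)\sim C_2\,\delta^{3/16}\quad(\delta\to0).$$
Thus the conjectured relation holds for a positive fraction of landscapes, and that fraction vanishes as the problem gets harder. The number $3/16$ is the persistence exponent of random polynomials.

Section 2 describes the ensemble and the results we quote. Section 3 proves the dichotomy. Section 4 develops a Gaussian estimate, from which Section 5 derives the two power laws. We end by comparing our findings with earlier work on restarts and on persistence. An appendix lists the notation.

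## 2. Class of Landscapes and Persistence Estimates

Fix an energy landscape, a target set of low-energy states and a restart distribution $\mu$. Let $q(j)$, $0\le j\le b$, be the $\mu$-mass of the states from which steepest descent first reaches the target after exactly $j$ steps. The well of the target has mass
$$\kappa=\sum_{j=0}^b q(j)=\frac1{1+c},\qquad 0<c<\infty .$$

An algorithm in the class $\mathcal A_2$ of [Th] descends with probability $p\in[0,1)$ and otherwise draws a new state from $\mu$. Its critical exponent $\xi_{\rm crit}(p)$ is the unique root in $(0,-\log p)$ of
$$1-e^\xi+(1-p)e^\xi\sum_{j=0}^b q(j)p^je^{j\xi}=0. \tag{2.1}$$
It governs the exponential decay of the probability that the target has not yet been found. As in [Th], we call it the convergence rate. We write $p_b^*$ for any maximizer of $\xi_{\rm crit}$.

Let $U_0,U_1,\dots$ be i.i.d. with a log-concave density on $[0,\infty)$, mean $1$ and variance $\sigma^2$. A *random landscape* is one with
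$$q(j)=\frac{\kappa U_j}{U_0+\dots+U_b}.$$
The ensemble of [Th] has uniform weights, which in this normalization are uniform on $[0,2]$.

Put $n=b+1$ and $X_j=(U_j-1)/\sigma$. Let $R(j)=X_0+\dots+X_{j-1}$, interpolated linearly between integers. The Abel means of the $X_j$ are
$$A(s)=(1-s)\sum_{j\ge0}X_js^j=(1-s)^2\sum_{j\ge0}R(j+1)s^j,\qquad 0\le s<1 .$$

Let $Z$ be the centered stationary Gaussian process on $\mathbb R$ with covariance $\rho(t)=\operatorname{sech}(t/2)$. Its paths are continuous, and $Z(t)=o(|t|)$ almost surely. Write
$$\rho_u=\rho(\cdot-u),\qquad \Phi_I(g)=\mathbf P(Z\le g\text{ on }I),\qquad \Phi_L=\Phi_{[0,L]}.$$

**Theorem 2.1** (FitzGerald, Tribe and Zaboronski [FTZ, §3.1]). *There is $C_0\in(0,\infty)$ such that $\Phi_L(0)\sim C_0e^{-3L/16}$ as $L\to\infty$.*

The statement in [FTZ] is that a power series with i.i.d. standard Gaussian coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to a positive multiple of $\epsilon^{3/8}$. That series, evaluated at $\tanh(t/2)$ and normalized, is $Z(t)$. The interval then has length $2\log((1-\epsilon)/\epsilon)$.

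We use two standard Gaussian facts. Since $\rho\ge0$, Slepian's inequality gives
$$\Phi_{I\cup I'}(g)\ge\Phi_I(g)\Phi_{I'}(g). \tag{2.2}$$
If $h=\sum a_i\rho_{u_i}$ and $\ell=\sum a_iZ(u_i)$ with $\sum|a_i|<\infty$, the Cameron–Martin formula gives
$$e^{a^2\operatorname{Var}(\ell)/2}\,\Phi_I(g+ah)=\mathbf E\big[e^{-a\ell};\,Z\le g\text{ on }I\big]. \tag{2.3}$$
In particular the left side is convex in $a$. Taking $h=\rho_0$ also shows that, for compact $I$, the functional $\Phi_I$ is positive and continuous on $C(I)$.

The argument has four steps.

(i) We solve (2.1) parametrically and split the rate into $\sigma A$ and a deterministic boundary layer.

(ii) We show that correlations of $Z$ decay exponentially under any barrier. This extends Theorem 2.1 to curved barriers.

(iii) We transfer that extension to the non-Gaussian function $A$.

(iv) We locate the maximum of $A$ by differentiating with respect to the barrier.

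The letter $C$ denotes positive constants which may change from line to line.

## 3. Dependence of $\xi_{\rm crit}$ on $p$ in a Deep Well

Let
$$G(s)=\sum_{j=0}^bq(j)s^j,\qquad z(s)=1+\frac{(1-s)G(s)}{1-G(s)}.$$

**Lemma 3.1.** *The map $s\mapsto p=s/z(s)$ is an increasing bijection of $[0,1)$, and $\xi_{\rm crit}(p)=\log z(s)$.*

*Proof.* With $z=e^\xi$ and $s=pz$, equation (2.1) reads $z-1=(z-s)G(s)$, that is, $z=z(s)$. For $p=s/z(s)$ we have
$$\frac p{1-p}=\frac{s(1-G(s))}{1-s}=\sum_{j\ge0}\Big(1-\sum_{i\le j\wedge b}q(i)\Big)s^{j+1}.$$
The coefficients are at least $1-\kappa$, so this increases from $0$ to $\infty$. ∎

The boundary layer is described by
$$\varphi(x)=\Big(\frac1{1-e^{-x}}-\frac\kappa x\Big)^{-1}.$$
This function is continuous on $[0,\infty]$, with $\varphi(0)=0$ and $\varphi(\infty)=1$.

**Lemma 3.2.** *The function $\varphi$ has a unique maximizer $x_c$, the positive solution of*
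$$\frac{\sinh(x/2)}{x/2}=\sqrt{1+c}.$$
*The overshoot $\eta_c=\varphi(x_c)-1$ lies in $(0,1)$, and $\eta_c\sim1/(c\log c)$ as $c\to\infty$.*

*Proof.* We have
$$(1/\varphi)'(x)=x^{-2}\Big[\kappa-\Big(\frac{x/2}{\sinh(x/2)}\Big)^2\Big].$$
So $\varphi$ increases strictly up to $x_c$ and then decreases strictly to $1$. Also $1/\varphi(x)>\frac12+\frac12\coth\frac x2-\frac1x>\frac12$, so $\eta_c<1$.

As $c\to\infty$ we have $x_c\sim\log c$ and $1/(e^{x_c}-1)\sim\kappa/x_c^2$. Therefore
$$\frac{\eta_c}{1+\eta_c}=\frac\kappa{x_c}-\frac1{e^{x_c}-1}\sim\frac1{c\log c}.\qquad∎$$

**Lemma 3.3.** *Almost surely, $A$ extends continuously to $[0,1]$ with $A(1)=0$, its maximum $M$ is positive, and its maximizer $s_*$ is unique. The law of $M$ has no atoms.*

*Proof.* Continuity at $1$ follows from $R(j)=o(j)$. By the central limit theorem, $A(s)/\sqrt{1-s}$ converges in law to a nondegenerate centered Gaussian as $s\to1$. The tail event $\{\limsup_{s\to1}A(s)/\sqrt{1-s}>0\}$ therefore has positive probability, hence probability one. So $M>0$.

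Now fix $X_1,X_2,\dots$. Then $M$ is a convex function of $X_0$, and every maximizer $s$ supplies the subgradient $1-s$. This function is differentiable almost everywhere, and it is strictly increasing where it is positive. Since $X_0$ has a density, the remaining claims follow. ∎

**Lemma 3.4.** *Almost surely, as $b\to\infty$ and uniformly in $s\in[0,1)$,*
$$\frac n\kappa\,(z(s)-1)=\sigma A(s)+\varphi\big(n(1-s)\big)+o(1).$$

*Proof.* Put $x=n(1-s)$ and $r(x)=(1-e^{-x})/x$. Summation by parts gives
$$\Big|(1-s)\sum_{j\ge n}X_js^j\Big|\le2\sup_{j\ge n}\frac{|R(j)|}j,\qquad \frac1n\Big|\sum_{j<n}X_js^j\Big|\le\max_{j\le n}\frac{|R(j)|}n .$$
Both bounds tend to zero, and $(U_0+\dots+U_b)/n\to1$. Since $0\le e^{-x}-s^n\le x^2e^{-x}/n$, we obtain, uniformly in $s$,
$$\frac n\kappa(1-s)G(s)=1-e^{-x}+\sigma A(s)+o(1),\qquad G(s)=\kappa r(x)+o(1).$$
Hence
$$\frac n\kappa(z(s)-1)=\varphi(x)+\frac{\sigma A(s)}{1-\kappa r(x)}+o(1).$$
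Finally, $A(s)r(x)\to0$ uniformly. Indeed $A$ is small near $s=1$, and $x\to\infty$ uniformly away from $s=1$. ∎

This lemma accounts for the two regimes seen in [Th].

▷ For fixed $p$, the normalized rate $n\xi_{\rm crit}(p)/\kappa$ tends to $1+\sigma A(p)$. This has mean $1$ and variance $\sigma^2(1-p)/(1+p)$, which is the liquid regime.

▷ For $s=1-x/n$ we have $n(1-p)\to x+\kappa\varphi(x)$, and the normalized rate tends to the constant $\varphi(x)$. This falls to zero as $x$ decreases from $x_c$, which is the solid regime.

The limiting mean is largest at $x_c$, where its collapse begins. We therefore place the transition at $b(1-p)=y_c$, where
$$y_c=x_c+\kappa(1+\eta_c).$$

**Theorem 3.5.** *Fix $c>0$. Almost surely, as $b\to\infty$,*
$$\frac b\kappa\,\xi_{\rm crit}(p_b^*)\to1+\max(\sigma M,\eta_c),$$
*and exactly one of the following holds:*

1. *$\sigma M<\eta_c$, and $b(1-p_b^*)\to y_c$;*
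2. *$\sigma M>\eta_c$, and $p_b^*\to s_*<1$.*

*Proof.* By Lemma 3.3, $\sigma M\ne\eta_c$ almost surely. As $s$ varies with $n$, the possible limit points of $(s,n(1-s))$ in $[0,1]\times[0,\infty]$ form the set $\{s=1\}\cup\{x=\infty\}$. On this set $\sigma A(s)+\varphi(x)$ has maximum $1+\max(\sigma M,\eta_c)$. The maximum is attained only at $(1,x_c)$ in case 1, and only at $(s_*,\infty)$ in case 2.

These two points are approached by the choices $s=1-x_c/n$ and $s=s_*$. By Lemma 3.4, the maximum of $n(z-1)/\kappa$ and its maximizers converge accordingly. To return to $p$, use Lemma 3.1, the relation $\log z\sim z-1$, and
$$n(1-p)=\frac{n(1-s)+n(z-1)}z.\qquad∎$$

It remains to determine how often $M$ is small and how often $s_*$ is close to $1$.

## 4. Dependence of the Persistence Probability on the Barrier

The next proof combines the coupling of Langevin dynamics used for convex interface models [FS] (see also [HS]) with the exponential weights of Combes and Thomas [CT].

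**Lemma 4.1.** *For every finite set $I$, every $g:I\to(-\infty,+\infty]$ and all $u,v\in\mathbb R$,*
$$\big|\operatorname{Cov}\big(Z(u),Z(v)\,\big|\,Z\le g\text{ on }I\big)\big|\le2e^{-|u-v|/4}.$$

*Proof.* Assume $u\le v$. We may add $u$ and $v$ to $I$, with $g=+\infty$ at any new point. Let $\Sigma=(\rho(t-t'))_{t,t'\in I}$, which is positive definite. Let $D$ be diagonal with entries $D_t=e^{(t-u)/4}$. For $d\in\mathbb R^I$ put $\mathcal E(d)=\langle D^2d,\Sigma^{-1}d\rangle$. We first claim that
$$(D_td_t)^2\le2\,\mathcal E(d)\qquad(t\in I). \tag{4.1}$$

Shifting the contour in $\rho(t)=\int e^{i\omega t}\operatorname{sech}(\pi\omega)\,d\omega$ by $i/4$ gives
$$e^{t/4}\rho(t)=\int e^{i\omega t}\chi(\omega)\,d\omega,\qquad \chi(\omega)=\frac{\sqrt2}{\cosh\pi\omega+i\sinh\pi\omega}.$$
Here $\int|\chi|\le\sqrt2$ and $|\chi|\le\sqrt2\operatorname{Re}\chi$. Write $d=\Sigma y$ and $Y(\omega)=\sum_tD_ty_te^{-i\omega t}$. Then
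$$D_td_t=\int e^{i\omega t}\chi Y\,d\omega,\qquad \mathcal E(d)=\sum_t(D_td_t)(D_ty_t)=\int|Y|^2\operatorname{Re}\chi\,d\omega .$$
The Cauchy–Schwarz inequality gives (4.1).

Next, for $N>0$ and $a\in\mathbb R$, consider the probability density
$$\nu_a(x)\propto\exp\Big(-\tfrac12\langle x,\Sigma^{-1}x\rangle-N\sum_t(x_t-g(t))_+^2+ax_u\Big)$$
on $\mathbb R^I$. Its potential is strongly convex with Lipschitz gradient, so the diffusion $dx=\nabla\log\nu_a(x)\,dr+\sqrt2\,dB$ is ergodic. Run it with parameters $a\ne0$ and $0$, from the same point and with the same noise. The scaled difference $d=(x^a-x^0)/a$ satisfies
$$d'=-\Sigma^{-1}d-Qd+e_u,\qquad d(0)=0.$$
Here $e_u$ is a coordinate vector, and $Q=Q(r)$ is diagonal and nonnegative because the penalties are convex. Since $D_u=1$, (4.1) yields
$$\tfrac12\big(|Dd|^2\big)'\le-\mathcal E(d)+d_u\le-\mathcal E(d)+\sqrt{2\mathcal E(d)}\le1-\tfrac12\mathcal E(d).$$
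So the average of $\mathcal E(d)$ over any time interval $[0,r]$ is at most $2$. By (4.1), the average of $|d_v|$ is at most $2/D_v$. The ergodic theorem now gives
$$|\mathbf E_{\nu_a}x_v-\mathbf E_{\nu_0}x_v|\le2|a|/D_v.$$
Divide by $|a|$, let $a\to0$, and then let $N\to\infty$. ∎

Let $h=\sum a_i\rho_{u_i}$ and $h'=\sum a'_j\rho_{u'_j}$ be finite sums, with $\ell,\ell'$ as in (2.3). For finite $I$, that formula gives
$$\partial_a\partial_{a'}\log\Phi_I(ah+a'h')=\operatorname{Cov}(\ell,\ell'\mid Z\le ah+a'h'\text{ on }I)-\operatorname{Cov}(\ell,\ell').$$
Integrate over the unit square, using Lemma 4.1 and $\rho(t)\le2e^{-|t|/4}$. We obtain
$$\left|\log\frac{\Phi_I(h+h')\,\Phi_I(0)}{\Phi_I(h)\,\Phi_I(h')}\right|\le4\sum_{i,j}|a_i|\,|a'_j|\,e^{-|u_i-u'_j|/4}. \tag{4.2}$$
Increasing $I$ to a dense set extends (4.2) to compact intervals. Continuity of $\Phi_I$ then extends it to infinite sums which converge uniformly on $I$.

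Call $f\in C(\mathbb R)$ *admissible* if $f(t)=O(e^{-t/4})$ as $t\to+\infty$, and $f(t)\ge|t|$ for all sufficiently negative $t$.

**Lemma 4.2.** *There is a monotone functional $H$ on admissible functions, with values in $(0,\infty)$, such that for all admissible $f$ and $g$,*
$$\lim_{L\to\infty}e^{3L/16}\,\Phi_{\mathbb R}\big(f+g(L-\cdot)\big)=H(f)H(g).$$

*Proof.* *Special barriers.* Put
$$W=\sum_{j\ge0}e^{-j/5}\rho_j,\qquad \Theta=\sum_{j\ge0}e^{j/8}\rho_j .$$
On $[0,\infty)$ we have $W\ge e^{-t/5}/C$ and $\Theta\ge e^{t/8}/C$. Let $\mathcal S$ be the linear span of $W$ and all the $\rho_u$. For $h\in\mathcal S$ and $\zeta>0$, (4.2) gives
$$\frac{\Phi_L(h)}{\Phi_L(0)}=e^{O(\zeta)}\,\frac{\Phi_L(h+\zeta\Theta)}{\Phi_L(\zeta\Theta)}.$$
The implied constant depends only on $h$, since $\sum_{i,j\ge0}e^{-i/5+j/8-|i-j|/4}<\infty$.

As $L\to\infty$, both probabilities on the right decrease to positive limits, by (2.2) and $Z(t)=o(t)$. Since $\zeta$ is arbitrary, the left side has a limit $J(h)\in(0,\infty)$.

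Apply (4.2) again, to $h$ and $h'(L-\cdot)$ with $h,h'\in\mathcal S$. Its right side tends to zero as $L\to\infty$. By reflection symmetry,
$$\frac{\Phi_L\big(h+h'(L-\cdot)\big)}{\Phi_L(0)}\to J(h)J(h'). \tag{4.3}$$

*Approximation.* Suppose $h\in\mathcal S$ and $|h|\le NW$ on $[0,\infty)$. By (2.3), $a\mapsto e^{va^2}J(h+aW)$ is convex, for a constant $v$ determined by $W$. On $[-2,2]$ it lies between $0$ and $e^{4v}J((N+2)W)$. Hence
$$J(h+\zeta W)-J(h-\zeta W)\le C_N\,\zeta\qquad(0<\zeta\le1).$$

The functions $\rho_u/W$, $u\in\mathbb R$, span a dense subspace of $C_0[0,\infty)$. Indeed $\rho_u(t)=2e^{(t+u)/2}/(e^t+e^u)$, so a signed measure annihilating all of them vanishes, by uniqueness of the Stieltjes transform. Thus, for each $\zeta>0$, every continuous $f=o(W)$ on $[0,\infty)$ lies between $h-\zeta W$ and $h+\zeta W$ for some $h\in\mathcal S$. By monotonicity, $J$ extends to all such $f$ with values in $(0,\infty)$, and (4.3) remains true for them.

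*The whole line.* Let $f,g$ be admissible and let $r>0$. By stationarity, Theorem 2.1 and (4.3),
$$e^{3L/16}\,\Phi_{[-r,L+r]}\big(f+g(L-\cdot)\big)\to H_r(f)H_r(g),$$
where $H_r(f)=\sqrt{C_0}\,e^{-3r/16}J(f(\cdot-r))$.

Outside $[0,L]$ the barrier is at least $\operatorname{dist}(t,[0,L])-C$, with $C$ independent of $L$. By (2.2), replacing $[-r,L+r]$ by $\mathbb R$ therefore multiplies the probability by a factor which tends to $1$ as $r\to\infty$, uniformly in $L$. Taking $f=g$ shows that $H_r(f)$ decreases to a positive limit $H(f)$, and the lemma follows. ∎

## 5. Distribution of $p^*$ over the Landscapes

For a path $Y$ on $[0,\infty)$ define
$$\widehat Y(T)=T^{-2}\int_0^\infty e^{-u/T}Y(u)\,du,\qquad T>0.$$
Integration by parts gives $\widehat R(T)=A(e^{-1/T})$. We set $\widehat R(0)=X_0$, so the maximizer of $\widehat R$ is $T_*=-1/\log s_*\in[0,\infty)$. For a Brownian motion $B$, the process $\widehat B$ has covariance $1/(T+T')$. Hence $\sqrt{2e^t}\,\widehat B(e^t)$ is a copy of $Z$. Inequalities between functions of $T$ are meant for all $T>0$ unless a range is given.

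Let $\beta$ be a continuous function on $[0,\infty)$ with a finite positive limit at infinity. Put
$$\beta_\epsilon(T)=\epsilon\beta(\epsilon^2T),\qquad g_\beta(t)=\sqrt2\,e^{-t/2}\beta(e^{-t}).$$
The function $g_\beta$ is admissible. Suppose $\psi$ is such that $f_\psi(t)=\sqrt{2e^t}\,\psi(e^t)$ is admissible. Lemma 4.2 with $L=\log\epsilon^{-2}$ gives
$$\mathbf P(\widehat B\le\psi+\beta_\epsilon)\sim H(f_\psi)H(g_\beta)\,\epsilon^{3/8}\qquad(\epsilon\to0). \tag{5.1}$$
Take $\psi=T^{-3/4}$ and $\beta=1$. By (2.2), dropping the constraint on $(0,1)$ costs a bounded factor. Brownian scaling then gives, for all $\epsilon,N>0$,
$$\mathbf P\big(\widehat B(T)\le\epsilon+NT^{-3/4}\text{ for }T\ge N^4\big)\le CN^{3/4}\epsilon^{3/8}. \tag{5.2}$$

We pass from $B$ to $R$ by strong approximation, as in [DPSZ]. Here the errors must be kept small relative to $\epsilon^{3/8}$.

**Lemma 5.1.** *There is $V\in(0,\infty)$, depending only on the law of $U_0$, such that for every $\beta$ as above,*
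$$\mathbf P(\widehat R\le\beta_\epsilon)\sim V\,H(g_\beta)\,\epsilon^{3/8}\qquad(\epsilon\to0).$$

*Proof.* Below, $m$ and $l$ are powers of two, and constants may depend on $\beta$ and on the law of $U_0$. Put $w(T)=(1+T)^{-3/4}$.

*The coupling.* A log-concave law has exponential tails. So by [KMT], $m$ steps of the walk can be coupled with Brownian motion in such a way that
$$\mathbf P\Big(\max_{[0,m]}|R-B|>C\log m+y\Big)\le Ce^{-y/C}.$$
Use such couplings independently for the increments on the blocks $[0,1],[1,2],[2,4],\dots$. Call $l\ge2$ *bad* if
$$\max_{u\in[l/2,\,l]}\big|(R-B)(u)-(R-B)(l/2)\big|>l^{1/5}.$$
Then $\mathbf P(l\text{ is bad})\le Cl^{-4}$. Let $\mathcal B_m$ be the event that some $l>m$ is bad. Let $\mathcal F_m$ be generated by both paths on $[0,m]$, and put $N_m=\max_{[0,m]}|R|$.

Let $R_m$ follow $R$ up to time $m$ and the increments of $B$ afterwards. Then
$$\widehat R_m(T)=A_m(T)+e^{-m/T}\widehat B_m(T),\qquad A_m(T)=(1-e^{-1/T})\sum_{j<m}X_je^{-j/T}.$$
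Here $B_m=B(m+\cdot)-B(m)$ is independent of $\mathcal F_m$, and $|A_m(T)|\le N_m/T$. Off $\mathcal B_m$ we have $|R-R_m|(u)\le Cu^{1/5}\mathbf 1_{u>m}\le Cm^{-1/20}u^{1/4}\mathbf 1_{u>1}$, and therefore
$$|\widehat R-\widehat R_m|\le Cm^{-1/20}w. \tag{5.3}$$
For $|a|\le1$ define the events
$$E(a)=\{\widehat R\le\beta_\epsilon+aw\},\qquad E_m(a)=\{\widehat R_m\le e^{-m/T}\beta_\epsilon+aw\}.$$

*Bad blocks.* We claim that
$$\mathbf P\big((E(1)\cup E_m(1))\cap\mathcal B_m\,\big|\,\mathcal F_m\big)\le C\Big(\frac1m+\frac{N_m}{m^2}\Big)\epsilon^{3/8}. \tag{5.4}$$
On this event there is almost surely a last bad $l>m$. By (5.3) at $l$, one of the two paths $Y\in\{R_l,R_m\}$ satisfies $\widehat Y\le C(\epsilon+w)$. Each of these paths is $\mathcal F_l$-measurable on $[0,l]$ and has the increments of $B$ afterwards. Consequently
$$\widehat B_l(T)\le C\epsilon+NT^{-3/4}\quad\text{for }T\ge l,\qquad\text{where } N=C\Big(l+\max_{[0,l]}|Y|\Big)\ge l.$$
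By (5.2), this last event has conditional probability at most $CN\epsilon^{3/8}$ given $\mathcal F_l$.

The event that $l$ is bad belongs to $\mathcal F_l$ and is independent of $\mathcal F_m$. Also $\mathbf E[N^2\mid\mathcal F_m]\le C(l+N_m)^2$. By Cauchy–Schwarz, $l$ contributes at most $Cl^{-2}(l+N_m)\epsilon^{3/8}$. Summing over $l>m$ proves (5.4).

*The limit for fixed $m$.* We have
$$E_m(a)=\{\widehat B_m\le\psi+\beta_\epsilon\},\qquad \psi=e^{m/T}(aw-A_m).$$
As $T\to0$, $aw-A_m\to a-X_0$. If $X_0>a$, the conditional probability of $E_m(a)$ given $\mathcal F_m$ is therefore zero. If $X_0<a$, then $f_\psi$ is admissible and (5.1) applies. In all cases (5.2) bounds the conditional probability by $C(m+N_m)\epsilon^{3/8}$. By dominated convergence,
$$\epsilon^{-3/8}\,\mathbf P(E_m(a))\to V_m(a)H(g_\beta),\qquad V_m(a)=\mathbf E[H(f_\psi);X_0<a]<\infty .$$
Note that $V_m(a)$ does not depend on $\beta$.

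Put $\pi_\epsilon(a)=\epsilon^{-3/8}\mathbf P(E(a))/H(g_\beta)$, and let $-1\le a'<a<a''\le1$. We have $(1-e^{-m/T})|\beta_\epsilon|\le Cm\epsilon w$. Together with (5.3), this shows that for large $m$, and then small $\epsilon$,
$$E(a')\setminus\mathcal B_m\subset E_m(a),\qquad E_m(a)\setminus\mathcal B_m\subset E(a''). \tag{5.5}$$
By (5.4), for all large $m$,
$$\limsup_{\epsilon\to0}\pi_\epsilon(a')-\frac Cm\le V_m(a)\le\liminf_{\epsilon\to0}\pi_\epsilon(a'')+\frac Cm. \tag{5.6}$$

*Positivity.* Take $\beta=1$ for the moment. Choose $\gamma\in(0,\frac13)$ with $\mathbf P(X_0\le-4\gamma)>0$, and let $\Omega_m=\{X_j\le-4\gamma\text{ for all }j<m\}$. On $\Omega_m$ we have $A_m\le-4\gamma(1-e^{-m/T})$. We also have $N_m\le m/\sigma$ there, because $U_j\ge0$.

With $a=-\gamma$, it follows on $\Omega_m$ that $\psi\ge\gamma e^{m/T}$ for $T\le m$ and $\psi\ge-T^{-3/4}$ for $T\ge m$. So $\psi\ge\gamma/T$ on $(0,1]$ and $\psi\ge-T^{-3/4}$ on $[1,\infty)$. Hence $f_\psi$ dominates a fixed admissible function, independent of $m$. By (5.1), (5.4) and (5.5), there is $\gamma'>0$ such that for all large $m$,
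$$\liminf_{\epsilon\to0}\epsilon^{-3/8}\,\mathbf P(E(-\gamma/2))\ge\mathbf P(\Omega_m)\,(\gamma'-C/m)>0 .$$
The left half of (5.6) now gives $\liminf_mV_m(a)>0$ for $-\gamma/2<a<1$. The right half gives $\liminf_\epsilon\pi_\epsilon(a)>0$ for these $a$ and for every $\beta$.

*Removing the perturbation.* The condition defining $E(a)$ is jointly convex in $(X_j)_{j\ge0}$ and $a$, and the law of $(X_j)$ is log-concave [Bo]. So $\log\pi_\epsilon(a)$ is concave in $a$. We have shown that it is bounded on $[-\gamma/3,\gamma/3]$, uniformly for small $\epsilon$. It is therefore uniformly Lipschitz near $0$.

In (5.6) set $a=0$, let $m\to\infty$, and then let $a'\uparrow0$ and $a''\downarrow0$. This gives
$$\limsup_\epsilon\pi_\epsilon(0)\le\liminf_mV_m(0)\le\limsup_mV_m(0)\le\liminf_\epsilon\pi_\epsilon(0).$$
The lemma holds with $V=\lim_mV_m(0)$. ∎

We can now prove the main result.

**Theorem 5.2.** *There are a constant $K\in(0,\infty)$, a constant $\varpi\in(0,\infty)$ and a probability measure $\Lambda$ on $(0,\infty)$ such that:*

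1. *$\mathbf P(M\le\epsilon)\sim K\epsilon^{3/8}$ as $\epsilon\to0$;*
2. *conditionally on $M\le\epsilon$, the law of $\epsilon^2/(1-s_*)$ converges to $\Lambda$ as $\epsilon\to0$;*
3. *$\mathbf P(1-s_*<\delta)\sim\varpi K\,\delta^{3/16}$ as $\delta\to0$.*

*Only $K$ may depend on the law of the weights.*

*Proof.* Statement 1 is Lemma 5.1 with $\beta=1$ and $K=VH(g_1)$. Since $0\le1/(1-s_*)-T_*\le1$, it suffices to prove the other two with $T_*$ in place of $1/(1-s_*)$.

*The conditional limit.* Fix $\lambda>0$ and put $k(\tau)=1/(\tau+\lambda)$. Define
$$F(a)=\int_0^1\frac{H(g_{x+ak})}{H(g_1)}\,dx,\qquad a\in\mathbb R.$$
This function is finite, by monotonicity of $H$, and does not depend on the weights. We have
$$g_{x+ak}=g_x+a(2\lambda)^{-1/2}\rho_{-\log\lambda}.$$
By (2.3) and Lemma 4.2, $e^{a^2/(4\lambda)}F(a)$ is convex. In particular $F$ has one-sided derivatives at $0$, and $F'(0-)\le F'(0+)$.

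Let $M_a=\sup_T\big(\widehat R(T)-a\epsilon k(\epsilon^2T)\big)$. Letting $T\to\infty$ shows that $M_a\ge0$. By Lemma 5.1 and dominated convergence,
$$\frac{\mathbf E(1-M_a/\epsilon)_+}{\mathbf P(M\le\epsilon)}=\int_0^1\frac{\mathbf P(M_a\le x\epsilon)}{\mathbf P(M\le\epsilon)}\,dx\to F(a).$$
Evaluating at $T_*$ gives $M_a\ge M-a\epsilon k(\epsilon^2T_*)$. Since $0\le k\le1/\lambda$, it follows that
$$\Big(1-\frac{M_a}\epsilon\Big)_+\le\Big(1-\frac M\epsilon\Big)_++a\,k(\epsilon^2T_*)\,\mathbf 1_{M\le\epsilon}+\frac{|a|}\lambda\,\mathbf 1_{|M/\epsilon-1|\le|a|/\lambda}.$$

Let $\bar k$ be any subsequential limit of $\mathbf E[k(\epsilon^2T_*)\mid M\le\epsilon]$. Take expectations, divide by $\mathbf P(M\le\epsilon)$, and use statement 1 for the last term. For small $a$ of either sign we get
$$F(a)\le F(0)+a\bar k+O(a^2).$$
Thus $F'(0+)\le\bar k\le F'(0-)$. So $F'(0)$ exists and equals $\bar k$.

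A probability measure on the compact space $[0,\infty]$ is determined by its Stieltjes transform. Hence the conditional law of $\epsilon^2T_*$ converges to a measure $\Lambda$ on $[0,\infty]$, which does not depend on the weights and satisfies $\int k\,d\Lambda=F'(0)$ for each $\lambda$.

*No mass at zero.* Take $\lambda\le1$ and $a=\lambda^{3/4}$. Then $ak(\tau)\le\tau^{-1/4}$, so for $x\le1$,
$$g_{x+ak}(t)\le\sqrt2\,(e^{-t/2}+e^{-t/4}).$$
The right side is admissible, so $F(a)\le C$ uniformly in $\lambda$. By convexity,
$$\Lambda(\{0\})\le\lambda F'(0)\le\frac\lambda a\,e^{a^2/(4\lambda)}F(a)\le C\lambda^{1/4}.$$
Hence $\Lambda(\{0\})=0$.

*The tail.* Put $\epsilon=x/\sqrt t$. For all $x>0$ outside a countable set,
$$\lim_{t\to\infty}t^{3/16}\,\mathbf P\big(T_*>t,\ M\le x/\sqrt t\big)=K\,x^{3/8}\Lambda\big((x^2,\infty]\big). \tag{5.7}$$

To control larger values of $M$, let $S_t=\sup_{T\ge t}\widehat R(T)\ge0$. Since $\mathbf E|R(u)|\le\sqrt u$,
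$$\mathbf ES_t\le\int_0^\infty\min(t^{-2},u^{-2})\sqrt u\,du\le C/\sqrt t .$$
Both $M$ and $S_t$ are increasing functions of the independent variables $X_j$. Harris's inequality, statement 1 and Markov's inequality give
$$\mathbf P\Big(M\le\frac{2y}{\sqrt t},\ S_t>\frac y{\sqrt t}\Big)\le\mathbf P\Big(M\le\frac{2y}{\sqrt t}\Big)\,\mathbf P\Big(S_t>\frac y{\sqrt t}\Big)\le Cy^{-5/8}t^{-3/16}.$$
On $\{T_*>t\}$ we have $S_t=M$. Summing over $y=x,2x,4x,\dots$ yields
$$t^{3/16}\,\mathbf P\big(T_*>t,\ M>x/\sqrt t\big)\le Cx^{-5/8}. \tag{5.8}$$

By statement 1 and (5.8) with $x=1$, the quantity $t^{3/16}\mathbf P(T_*>t)$ is bounded. So the right side of (5.7) is bounded in $x$, which gives $\Lambda(\{\infty\})=0$. It is nondecreasing in $x$ because the left side is. It is not identically zero because $\Lambda(\{0\})=0$. Therefore
$$\varpi=\lim_{x\to\infty}x^{3/8}\Lambda\big((x^2,\infty)\big)$$
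exists in $(0,\infty)$. Letting $x\to\infty$ in (5.7) and (5.8) gives $\mathbf P(T_*>t)\sim\varpi Kt^{-3/16}$. ∎

Let $\Pi(c)$ be the probability that the optimum locks onto the transition, that is, that $b(1-p_b^*)\to y_c$.

**Corollary 5.3.** *We have $\Pi(c)=\mathbf P(\sigma M<\eta_c)>0$ for every $c>0$, and*
$$\Pi(c)\sim K\,(\sigma\,c\log c)^{-3/8}\qquad(c\to\infty).$$
*For uniform weights, $\Pi(c)<1$ for every $c>0$. As $c\to\infty$, the law of $\lim_bp_b^*$ converges in total variation to that of $s_*$. The corresponding mean time between restarts, $1/(1-s_*)$, has a finite moment of order $\alpha>0$ if and only if $\alpha<3/16$.*

*Proof.* Combine Lemma 3.2 with Theorems 3.5 and 5.2. For uniform weights, $\sigma M\ge U_0-1$, and $U_0-1$ exceeds $\eta_c<1$ with positive probability. ∎

The law of $s_*$ also has an atom at $0$, which corresponds to pure random search. Indeed $A(s)=(1-s)X_0+s\tilde A(s)$, where $\tilde A$ is a copy of $A$ independent of $X_0$. Almost surely, then, $s_*=0$ exactly when $X_0\ge\max\tilde A$. This has positive probability by Theorem 5.2. For uniform weights the probability is $(1-\sigma\mathbf EM)/2$.

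## 6. Conclusions

For random landscapes with a deep global well we have found the following.

▷ The convergence rate is asymptotically the sum of a random Abel mean and a deterministic boundary layer. These produce the liquid and solid regimes of [Th].

▷ The conjecture of [Th] can be read as saying that $p^*$ lies at the transition. So read, it holds with probability $\Pi(c)$, which is positive but of order $(c\log c)^{-3/8}$.

▷ The optimal level of randomization does not become deterministic in large landscapes. For hard problems its limit law has an atom at pure random search and a power-law tail at pure descent.

▷ The two exponents, the amplitude ratio $\varpi$ and the scaling law $\Lambda$ are the same for all log-concave weights.

These statements concern the class $\mathcal A_2$ and the limit $b\to\infty$. They are not numerical predictions for the values $b=10$, $c=1000$ used in [Th], where $y_c\approx11.9$ exceeds $b$. We have not evaluated $K$, $\varpi$ or $\Lambda$ in closed form.

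We close with a comparison to earlier work. Luby, Sinclair and Zuckerman [LSZ] optimize restarts for a known or an adversarial running time distribution. Grange [Gr] computes the response of an optimal resetting rate to weak disorder, and García-Valladares et al. [GPPM] optimize resetting for a quenched random target. We know of no earlier determination of the law of the landscape-by-landscape optimum.

On the probabilistic side, Dembo, Poonen, Shao and Zeitouni [DPSZ] linked random polynomials without real zeros to the process $Z$. Ghosal and Mukherjee [GM] extended this link to all coefficients of finite variance. Both papers determine the probability for degree $n$ up to a factor $n^{o(1)}$. The value $3/16$ was found by Poplavskyi and Schehr [PS], and it agrees with the Ising exponent of Derrida, Hakim and Pasquier [DHP]. The exact asymptotics of [FTZ], which we use as input, concern Gaussian coefficients and the zero barrier. Theorem 5.2 goes further in two ways. It gives exact asymptotics for non-Gaussian coefficients with a small drift, and it gives them for the location of the maximum as well as its height.

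## 7. Appendix

The following notation is used across sections.

- Depth profile of the global well: $q(0),\dots,q(b)$, with $n=b+1$ and total mass $\kappa=1/(1+c)$.
- Convergence rate and its maximizer: $\xi_{\rm crit}(p)$ and $p_b^*$.
- Weights, standardized weights and their partial sums: $U_j$, $X_j=(U_j-1)/\sigma$ and $R$.
- Abel means: $A(s)=\widehat R(T)$, where $s=e^{-1/T}$.
- Their maximum and its location: $M$, and $s_*$ or $T_*$.
- Boundary layer, its maximizer and its overshoot: $\varphi$, $x_c$ and $\eta_c$.
- Position of the transition: $b(1-p)=y_c=x_c+\kappa(1+\eta_c)$.
- Gaussian process with covariance $\rho(t)=\operatorname{sech}(t/2)$: $Z$.
- Barrier probability and the amplitude of one end of the barrier: $\Phi_I(g)$ and $H(f)$.
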